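\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\vt}{{\bm t}}
\newcommand{\vzero}{{\bm 0}}
\newcommand{\ve}{{\bm e}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\title{Time-Aware Fairness in Data Sharing\\ without Superadditivity or Waste}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parties that pool their data to train a model seldom arrive together, and their rewards should be fair while favoring early arrival.
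Chen et al.\ (NeurIPS 2025) expressed this goal as eight incentives and met them with two schemes based on the Shapley value.
Their guarantee requires a superadditive data valuation function, and their schemes may leave almost all the value of the collaboration undistributed.
We remove both restrictions.
Among all non-negative valuation functions, we determine exactly when the eight incentives can be met with feasible model rewards, when the best model can also always be awarded, and when a monetary budget can always be paid in full.
In particular, model rewards meeting all eight incentives exist for every monotone function.
For superadditive functions, we give a scheme that distributes the entire value and pays every party at least as much as the earlier schemes; the only exceptions are unanimity functions, for which no scheme can do so.
For supermodular functions, the payments can also be kept in the core.
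All these schemes are explicit.
\end{abstract}

\section{Introduction}
In \emph{collaborative machine learning} (CML), several parties hand their data to a mediator, who trains a model on the union and rewards them with money or with models of differing quality~\cite{sim2020,tay2022}.
The rewards are usually derived from \emph{cooperative game theory} (CGT), so that better data earn more and nobody loses by taking part.
A mediator also cares about \emph{when} the data arrive, since a project in which each hospital waits for the others never starts.

Chen et al.~\cite{chen2025} formulated eight incentives, F1 to F8, that combine fairness with a premium for joining early.
Their main results (Theorems~6.1 and~6.3 there) give two schemes satisfying F1 to F8 when the data valuation function is non-negative and superadditive.
This leaves two difficulties.
Firstly, overlapping datasets have diminishing returns, so accuracy and information gain are typically not superadditive.
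One can pass to a dual function, as in~\cite{chen2025}, but individual rationality then no longer compares a reward with what the party can train alone.
Secondly, both schemes discourage delay by withholding value.
A single late party can drive everyone's reward toward zero although the final model is unchanged.
\textbf{For which valuation functions are the time-aware incentives achievable, and must value be wasted to achieve them?}

We answer both questions with necessary and sufficient conditions (Theorem~\ref{thm:main}).
\textbf{Superadditivity is not needed, and waste is forced only in specific cases where two or more parties are each indispensable.}
Table~\ref{tab:compare} compares the guarantees.
Theorem~\ref{thm:convex} gives a further exact criterion, valid for every real-valued function and every convex, symmetric constraint on the rewards.

The positive results come from two methods (Sec.~\ref{sec:schemes}).
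\textbf{Time-aware top-up} gives each party a fraction of the gap between its own model and the best one.
The usual normalization by the largest reward destroys the time incentive, so we normalize only against parties who joined no later.
\textbf{Budget-balanced reward cumulation} keeps the interval-by-interval accounting of~\cite{chen2025} and returns the value withheld in each interval, serving the parties already present first.
The delicate intervals are those in which an indispensable party is missing: it must lose by its delay, yet be paid as much as every other indispensable party.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Valuation function & Chen et al.~\cite{chen2025} & This paper\\
\midrule
Arbitrary & no guarantee & exact criteria for F1--F8 (Thms.~\ref{thm:main}, \ref{thm:convex})\\
Monotone & no guarantee & F1--F8; best model always awarded$^\dagger$ (Thm.~\ref{thm:model})\\
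Superadditive & F1--F8; value withheld & F1--F8; full payout, nobody paid less$^\ddagger$ (Thm.~\ref{thm:money})\\
Supermodular & F1--F8; value withheld & as above, and in the core$^\ddagger$ (Thm.~\ref{thm:core})\\
\bottomrule
\end{tabular}
\caption{Guarantees; the last three rows assume non-negativity.
$^\dagger$With two or more necessary parties this is impossible, but can be approached arbitrarily closely.
$^\ddagger$Except for unanimity functions, where full payout is impossible.}
\label{tab:compare}
\end{table}

\section{Related Work}
\textbf{Incentives in CML.}
Sim et al.~\cite{sim2020} introduced model rewards, together with feasibility, weak efficiency and normalization by the largest Shapley value.
Later works treat synthetic data rewards~\cite{tay2022}, privacy~\cite{sim2023}, reciprocity for monotone functions~\cite{filter2025} and truthfulness~\cite{sim2026}.
These do not model joining times.
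The closest work is~\cite{chen2025}, from which we take the setting, the incentives F1 to F8 and the idea of cumulating rewards over intervals.
We know of no other schemes proved to satisfy F1 to F8.

\textbf{Early Arrival in CGT.}
Ge et al.~\cite{ge2024,ge2025} and Aziz et al.~\cite{aziz2025} share value irrevocably as players arrive one by one.
Lim~\cite{lim2026} designs budget-balanced payment paths under which no player gains by deferring entry.
These models depend on the order of arrival and ask that delay be unprofitable.
Here rewards are settled at the end, and a party with synergy must gain strictly from joining earlier, even if the order is unchanged.

\textbf{Weighted and Compromise Values.}
Weighted Shapley values~\cite{kalai1987} are efficient, but a larger weight can lower a player's payoff~\cite{owen1968}; this does not occur for supermodular functions~\cite{monderer1992}.
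Manuel and Mart\'in~\cite{manuel2020} restore monotonicity for superadditive functions by giving up efficiency, and the second scheme of~\cite{chen2025} is their value.
Our monetary schemes are both monotone and efficient.
They use several classical ingredients: Milnor's upper bound~\cite{milnor1952}, interpolation between a lower and an upper vector as in Tijs~\cite{tijs1981}, constrained equal awards~\cite{aumann1985}, and random orders that respect an ordered partition~\cite{kalai1987}.

\section{Problem Formulation}\label{sec:problem}
Let $N\triangleq\{1,\dots,n\}$, $n\ge2$, be the set of parties.
A \emph{data valuation function} assigns a value $v_C$ to each coalition $C\subseteq N$, with $v_\emptyset=0$ and $v_i\triangleq v_{\{i\}}$.
\textbf{Except in Theorem~\ref{thm:convex}, $v$ is non-negative and not identically zero.}
The best model has value $M\triangleq\max_Cv_C$.
The joining times form a vector $\vt\in\bZ_{\ge0}^n$ with $\min_it_i=0$.
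We write $T\triangleq\max_it_i$ and $N_\tau\triangleq\{i:t_i\le\tau\}$.
For a given $v$, a \emph{scheme} maps each such $\vt$ to reward values $r(\vt)\in\bR^n$.

Let $\partial_i(C)\triangleq v_{C\cup\{i\}}-v_C$ for $i\notin C$.
The function $v$ is \emph{monotone} if all $\partial_i(C)\ge0$, and \emph{superadditive} if $v_{C\cup D}\ge v_C+v_D$ for disjoint $C,D$.
It is \emph{supermodular} (\emph{submodular}) if each $\partial_i(C)$ is non-decreasing (non-increasing) in $C$.
For non-negative $v$, supermodularity implies superadditivity, which implies monotonicity and hence $M=v_N$.
The Shapley value~\cite{shapley1953} of $i$ within $S\ni i$ is $\phi_i(S)\triangleq\bE\,\partial_i(Q_i\cap S)$, where $Q_i$ is the set of predecessors of $i$ in a uniformly random order of $N$.
It satisfies $\sum_{i\in S}\phi_i(S)=v_S$.
We abbreviate $\phi_i\triangleq\phi_i(N)$ and use the following terms.
\begin{itemize}[leftmargin=*,itemsep=2pt]
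\item For $i\ne j$, write $i\succeq j$ if $v_{C\cup\{i\}}\ge v_{C\cup\{j\}}$ for all $C\subseteq N\setminus\{i,j\}$.
If some inequality is strict, $i$ \emph{dominates} $j$, written $i\succ j$.
If none is, $i$ and $j$ are \emph{interchangeable}.
\item Party $i$ is a \emph{dummy} if $\partial_i\equiv v_i$.
It is \emph{useless} if $\partial_i\equiv0$, and \emph{useful} if it is not useless.
\item Party $i$ has \emph{synergy} with $S\not\ni i$ if $\partial_i(C)>v_i$ for some $C\subseteq S$.
\item Party $i$ is \emph{necessary} if $v_C=0$ whenever $i\notin C$.
Let $K$ be the set of necessary parties \textbf{if there are at least two}, and $K\triangleq\emptyset$ otherwise.
We call $v$ a \emph{unanimity function} if $K\ne\emptyset$ and $v_C=v_N$ for all $C\supseteq K$.
\end{itemize}

\section{Incentives and Efficiency in Time-Aware Data Sharing}\label{sec:incentives}
Incentives F1 to F8 are those of~\cite{chen2025} in the above notation, and F9 is an addition.
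Each must hold for all $\vt$ and all parties.
In F7 and F8, $\vt'$ is obtained from $\vt$ by lowering $t_i$ alone.
\begin{enumerate}[label=F\arabic*,leftmargin=*,itemsep=2pt]
\item \textbf{Non-negativity.} $r_i\ge0$.
\item \textbf{Individual Rationality.} $r_i\ge v_i$.
\item \textbf{Equal-Time Symmetry.} If $t_i=t_j$ and $i,j$ are interchangeable, then $r_i=r_j$.
\item \textbf{Equal-Time Desirability.} If $t_i=t_j$ and $i\succ j$, then $r_i>r_j$.
\item \textbf{Uselessness.} If $i$ is useless, then $r_i=0$.
\item \textbf{Necessity.} If $i,j\in K$, then $r_i=r_j$.
\item \textbf{Time-based Monotonicity.} $r_i(\vt')\ge r_i(\vt)$.
\item \textbf{Time-based Strict Monotonicity.} If $i$ has synergy with $\{j:t_j<t_i\}$, then $r_i(\vt')>r_i(\vt)$.
\item \textbf{Cross-Time Desirability.} If $t_i\le t_j$ and $i\succeq j$, then $r_i\ge r_j$, strictly if $i\succ j$.
\end{enumerate}
F9 implies F3 and F4, and extends the remark on equal-value desirability in~\cite{chen2025}.
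Our impossibility results do not use it.

The incentives say nothing about how much is available or handed out.
For model rewards we therefore consider E1 and E2, taken from~\cite{sim2020}, and for monetary rewards E3.
\begin{enumerate}[label=E\arabic*,leftmargin=*,itemsep=2pt]
\item \textbf{Feasibility.} $\max_ir_i(\vt)\le M$ for every $\vt$.
\item \textbf{Weak Efficiency.} $\max_ir_i(\vt)=M$ for every $\vt$.
\item \textbf{Budget Balance.} $\sum_ir_i(\vt)=B$ for every $\vt$, where $B$ is a given budget such as $v_N$.
\end{enumerate}

\textbf{The Existing Schemes.}
Let $\sigma_i(S)\triangleq\phi_i(S)$ for $i\in S$ and $\sigma_i(S)\triangleq v_i$ for $i\notin S$.
Both schemes of~\cite{chen2025} have the form (App.~\ref{app:lemmas})
\begin{equation}\label{eq:old}
s(\vt)\triangleq\sum_{\tau=0}^Tw_T(\tau)\,\sigma(N_\tau),
\end{equation}
with, respectively, for parameters $\beta,\gamma>0$,
\begin{equation}\label{eq:weights}
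w_T(\tau)=\frac{\beta^\tau}{\sum_{l=0}^T\beta^l}
\qquad\text{or}\qquad
w_T(\tau)=\begin{cases}e^{-\gamma\tau}-e^{-\gamma(\tau+1)}&\tau<T,\\ e^{-\gamma T}&\tau=T.\end{cases}
\end{equation}
For model rewards, $s$ is multiplied by $\rho\triangleq v_N/\max_i\phi_i$, which awards the best model when $\vt=\vzero$.

\textbf{Failure of the Existing Schemes.}
Let $\vt=(T,0,\dots,0)$ with $T\ge1$, and put $w\triangleq w_T(T)\in(0,1)$.
The weight $w$ decreases strictly in $T$.
It tends to $0$ for the second scheme, and for the first if $\beta\le1$.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Overlap:} $n=2$, $v_1=v_2=3$, $v_N=4$.
Then $s_1=3-w$, so F2 and F7 fail without superadditivity.
\item \emph{Hub:} $n=3$, $v_{\{1,2\}}=v_{\{1,3\}}=1$, $v_N=2$, and all other values are $0$.
Then $s=w\cdot(1,\frac12,\frac12)$, so only a fraction $w$ of $v_N$ is paid.
Rescaling $s(\vt)$ to satisfy E2 or E3 cancels $w$ and violates F8.
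\item \emph{Majority:} $n=3$, with $v_C=1$ if $|C|\ge2$ and $0$ otherwise.
Then $\rho s_2=(3-w)/2>M$, so the scaled rewards violate E1 although $v$ is superadditive.
\end{itemize}

\begin{remark}[Linearity Must Go]\label{rem:linear}
With $B=v_N$, F5, F6 and E3 force an equal split among $D$ for the function $v_C=\bm1[D\subseteq C]$, $D\neq\emptyset$.
These functions span all valuation functions.
A rule that is linear in $v$ and has these three properties is therefore the Shapley value at every $\vt$, and violates F8.
In particular, no choice of weights in~\eqref{eq:old} can remove the waste.
\end{remark}

\section{Data Valuation Functions that Admit the Incentives}\label{sec:valuation}
Two much weaker conditions take the place of superadditivity.
\begin{enumerate}[label=V\arabic*,leftmargin=*,itemsep=2pt]
\item \textbf{Nobody Is Worse than Useless.} No useless party dominates another party.
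\item \textbf{Nobody Is Better than the Best.} No party $j$ with $v_j=M$ is dominated.
\end{enumerate}
\textbf{Every monotone function satisfies both.}
Indeed, monotonicity gives $v_{C\cup\{i\}}=v_C\le v_{C\cup\{j\}}$ if $i$ is useless, and $v_{C\cup\{i\}}\le M=v_{C\cup\{j\}}$ if $v_j=M$.
A non-monotone function, such as a measured validation accuracy, satisfies both as soon as no party is exactly useless and no party attains $M$ alone.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $v$ be non-negative and not identically zero.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item A feasible scheme satisfying F1 to F8 exists if and only if V1 and V2 hold.
\item A weakly efficient scheme satisfying F1 to F8 exists if and only if V1 and V2 hold and at most one party is necessary.
\item For any $B>\sum_iv_i$, a budget-balanced scheme satisfying F1 to F8 exists if and only if V1 holds and $v$ is not a unanimity function.
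\end{enumerate}
Whenever such a scheme exists, it can be chosen to satisfy F9 as well.
\end{theorem}

The schemes are constructed in Sec.~\ref{sec:schemes}, and the proof is completed in App.~\ref{app:main}.

\begin{remark}[Smaller Budgets]\label{rem:boundary}
If $B<\sum_iv_i$, then E3 contradicts F2.
If $B=\sum_iv_i$, the only candidate is $r_i\equiv v_i$.
It satisfies F1 to F8 exactly when no party $i$ has synergy with $N\setminus\{i\}$ and $i\succ j$ implies $v_i>v_j$.
This covers additive $v$ with $B=v_N$.
\end{remark}

A mediator may face other constraints, such as caps on individual payments or membership in the \emph{core}, the set of $r$ with $\sum_{i\in N}r_i=v_N$ and $\sum_{i\in C}r_i\ge v_C$ for all $C$.
The next result reduces such questions to ones that do not involve time (proof in App.~\ref{app:convex}).

\begin{theorem}\label{thm:convex}
Let $v$ be any real-valued function with $v_\emptyset=0$.
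Let $\cX\subseteq\bR^n$ be convex and invariant under swapping the coordinates of interchangeable parties.
Let $\cY$ be the set of vectors in $\cX$ that satisfy F1, F2, F5 and F6.
A scheme with values in $\cX$ satisfying F1 to F8 exists if and only if
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item some vector in $\cY$ satisfies F3 and F4 for $\vt=\vzero$, and
\item for each $i$ having synergy with $N\setminus\{i\}$, the $i$-th coordinate is not constant on $\cY$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:convex} is proved by perturbation, so its premium for joining early may be tiny.
It also does not cover E2, which is not convex.
The next section gives direct constructions in which the mediator sets the emphasis on time.

\section{Time-Aware Reward Schemes without Waste}\label{sec:schemes}
A \emph{score} is a vector $a$ that is zero on useless parties, is positive on useful ones, and satisfies $a_i\ge a_j$ whenever $i\succeq j$, strictly if $i\succ j$.
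For monotone $v$, the Shapley value is a score.
Under V1 alone, one can take $a_i=e^{\phi_i}$ for useful $i$ (Lemma~\ref{lem:swap}).

\subsection{Time-Aware Top-Up}
Fix a score $a$ and a strictly decreasing $h:\bZ_{\ge0}\to(0,1]$ with $h(0)=1$, for instance $h(\tau)=e^{-\gamma\tau}$.
Let $t_*$ be the earliest joining time of a useful party.
Set $x_i\triangleq0$ for useless $i$, and otherwise
\begin{equation}\label{eq:x}
x_i(\vt)\triangleq
\begin{cases}
h(t_i-t_*)\cdot a_i\big/\max\{a_l:t_l\le t_i\}&\text{if }K=\emptyset,\\[3pt]
h\big(\max_{l\in K\cup\{i\}}t_l\big)\cdot a_i\big/\max_{l\in N}a_l&\text{if }K\ne\emptyset.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:model}
Suppose V1 and V2 hold, as they do for every monotone $v$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The scheme $r_i\triangleq v_i+(M-v_i)\,x_i$ is feasible and satisfies F1 to F9.
\item If $\ell$ is any feasible scheme satisfying F1 to F8, then so is $r_i\triangleq\ell_i+(M-\ell_i)\,x_i$, and $r\ge\ell$.
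\end{enumerate}
In both cases, $r$ is weakly efficient if $K=\emptyset$, and $\max_ir_i\ge M\,h(\max_{k\in K}t_k)$ otherwise.
\end{theorem}

The proof is in App.~\ref{app:model}.
By (b), \textbf{whenever weak efficiency is attainable, any feasible scheme with F1 to F8 can be made weakly efficient without lowering any reward.}
When $K\ne\emptyset$, choosing $h>1-\varepsilon$ always awards a model of value above $(1-\varepsilon)M$.
By Theorem~\ref{thm:main}(b), $\varepsilon$ cannot be zero.

\subsection{Budget-Balanced Reward Cumulation}
A \emph{stage rule} $f$ assigns a division $f(S)\in\bR^n$ of the whole budget to each set $S$ of present parties.
With either family of weights in~\eqref{eq:weights}, it defines the scheme
\begin{equation}\label{eq:cumulate}
r(\vt)\triangleq\sum_{\tau=0}^Tw_T(\tau)\,f(N_\tau).
\end{equation}
Our stage rule lies between a \emph{floor} $b(S)$ and a \emph{ceiling} $u$, chosen in one of two ways.
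\begin{enumerate}[label=(\Roman*),leftmargin=*,itemsep=2pt]
\item If V1 holds and $\Delta\triangleq B-\sum_iv_i>0$, take a score $a$ and let
$b_i(S)\triangleq v_i$ and $u_i\triangleq v_i+2\Delta a_i/\sum_la_l$.
\item If $v$ is superadditive but not additive and $B=v_N$, let
$b(S)\triangleq\sigma(S)$ and $u_i\triangleq\max_C\partial_i(C)$.
\end{enumerate}
Call $S$ \emph{active} if $K\subseteq S$, and \emph{idle} otherwise.
For active $S$, we first raise the present parties toward their ceilings, and pay the absent ones extra only if money is left:
\begin{equation}\label{eq:active}
f_i(S)\triangleq b_i(S)+\big(u_i-b_i(S)\big)\cdot
\begin{cases}\min\{y,1\}&i\in S,\\ \max\{y-1,0\}&i\notin S,\end{cases}
\end{equation}
where $y=y(S)$ is the least $y\ge0$ for which the payments sum to $B$.
For idle $S$, we divide the budget as evenly as the ceilings permit:
\begin{equation}\label{eq:idle}
f_i(S)\triangleq\min\{u_i,c\},\qquad\text{where }\textstyle\sum_i\min\{u_i,c\}=B.
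\end{equation}
The even division penalizes a late necessary party while keeping it level with the other necessary parties and no lower than anyone else.

\begin{theorem}\label{thm:money}
Suppose $v$ is not a unanimity function.
Under either (I) or (II), the scheme \eqref{eq:cumulate}--\eqref{eq:idle} is well defined, is budget-balanced and satisfies F1 to F9.
Under (II), moreover, $r(\vzero)=\phi$ and
\[
s_i(\vt)\le r_i(\vt)\le\max_C\partial_i(C)\qquad\text{for all $i$ and $\vt$},
\]
where $s$ is the scheme~\eqref{eq:old} of Chen et al.\ with the same weights.
\end{theorem}

The proof is in App.~\ref{app:money}.
Thus, \textbf{outside the unanimity case, all the value withheld by either earlier scheme can be paid out with no loss to any party or incentive.}

Both kinds of valuation function proposed in~\cite{chen2025} have more structure.
They are duals $v_C=v'_N-v'_{N\setminus C}$ of monotone submodular functions $v'$, and hence supermodular.
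For these we can also ensure that no coalition gains by leaving.
Let $\psi(S)$ be the expected vector of marginal contributions when $N\setminus S$ comes first and $S$ last, each in uniformly random order:
\begin{equation}\label{eq:psi}
\psi_i(S)\triangleq\begin{cases}\bE\,\partial_i\big(Q_i\cup(N\setminus S)\big)&i\in S,\\ \bE\,\partial_i(Q_i\setminus S)&i\notin S.\end{cases}
\end{equation}

\begin{theorem}\label{thm:core}
Let $v$ be supermodular and not a unanimity function.
Set $f(S)\triangleq\psi(S)$ for active $S$.
For idle $S$, set $f(S)\triangleq(1-\eta)\phi+\eta\,\psi(N\setminus K)$, where $\eta\triangleq\delta/(\delta+v_N)$ and $\delta\triangleq\min_{k\in K,\,j\notin K}(\phi_k-\phi_j)$.
Then~\eqref{eq:cumulate} satisfies F1 to F9 and $r(\vzero)=\phi$.
For every $\vt$, the vector $r(\vt)$ lies in the core and $r(\vt)\ge s(\vt)$.
\end{theorem}

The proof is in App.~\ref{app:core}.

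\subsection{Reward Computation and Realization}
Each evaluation of $v$ may require training a model.
For submodular and supermodular functions, the strict inequality in F4 is the sole reason that exponentially many evaluations are needed (proof in App.~\ref{app:queries}).

\begin{proposition}\label{prop:queries}
Consider either the monotone submodular or the monotone supermodular functions.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Computing rewards that satisfy F3 and F4 takes, in the worst case, at least $2^n-2$ evaluations deterministically, and at least $(2^n-2)/3$ in expectation for success probability $2/3$.
\item With $a_i\triangleq v_i+v_N-v_{N\setminus\{i\}}$ in place of a score, the schemes of Theorem~\ref{thm:model}(a) and of Theorem~\ref{thm:money} under (I) use at most $2n+1$ evaluations.
They keep all their guarantees, except that the strict inequalities in F4 and F9 become weak.
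\end{enumerate}
\end{proposition}

The rewards of Theorem~\ref{thm:model}(a) can be realized in expectation by giving party $i$ the best model with probability $x_i$ and its own model otherwise.
Since $v_i\le r_i\le M$, they can also be realized exactly along any path between these two models on which the value is continuous, such as the likelihood tempering of~\cite{sim2023} when $M=v_N$.

\section{Examples and Discussion}
Table~\ref{tab:examples} returns to the three functions of Sec.~\ref{sec:incentives}.
In \emph{Overlap}, the late party now gains from collaborating and gains more by arriving sooner.
In \emph{Hub}, the late party is paid exactly what it was paid before, so its incentive is as strong as under~\cite{chen2025}.
The value that was withheld goes to the punctual parties.
In \emph{Majority}, the earlier payments already sum to $v_N$ and are left unchanged, while the model rewards are now feasible.

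\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
& Earlier scheme $s$ & Models (Thm.~\ref{thm:model}(a)) & Money, $B=v_N$ (Thm.~\ref{thm:money}, (II))\\
\midrule
Overlap & $(3-w,\,3-w)$ & $(3+h(T),\,4)$ & impossible: $v_N<v_1+v_2$\\[2pt]
Hub & $(w,\,\frac w2,\,\frac w2)$ & $(2h(T),\,2,\,2)$ & $(w,\,1-\frac w2,\,1-\frac w2)$\\[2pt]
Majority & $(\frac w3,\,\frac{3-w}6,\,\frac{3-w}6)$ & $(h(T),\,1,\,1)$ & $(\frac w3,\,\frac{3-w}6,\,\frac{3-w}6)$\\
\bottomrule
\end{tabular}
\caption{Exact rewards when party $1$ joins at time $T\ge1$ and the others at time $0$.}
\label{tab:examples}
\end{table}

\section{Conclusion}
We replaced the sufficient condition of~\cite{chen2025} for time-aware fairness with necessary and sufficient ones, and gave schemes that award the best model or the whole budget whenever the incentives allow it.
For monotone functions, and budgets exceeding the parties' total stand-alone value, waste can be forced only when the necessity incentive F6 applies.
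App.~\ref{app:limits} lists the limitations of these results.

\appendix

\section{Limitations}\label{app:limits}
\textbf{Consequences of Efficiency.}
Under E3, whatever a late party loses is gained by others.
Under E2, a party that arrives first and alone must receive the best model whenever all others have synergy with it, however little data it holds.
Both effects are shared by every scheme satisfying F8 and the respective requirement.
Our schemes are also not linear in $v$ in general (Remark~\ref{rem:linear}), so unbiased Shapley estimates need not give unbiased rewards.

\textbf{Scope.}
The results are theoretical and concern one-time sharing with a trusted mediator.
We make no claims about privacy, misreported data, coordinated delays, or how rewards change when $v$ changes.

\section{Proofs of Theorems}
\subsection{Preliminary Lemmas}\label{app:lemmas}
The first lemma collects standard facts about the desirability relation $\succeq$ of~\cite{maschler1966}.

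\begin{lemma}[Desirability]\label{lem:swap}
Let $i\succeq j$.
Then $v_i\ge v_j$ and $\max_C\partial_i(C)\ge\max_C\partial_j(C)$.
In a random order of a set containing $i,j$ whose law is invariant under swapping them, the expected marginal contribution of $i$ is at least that of $j$.
If $i\succ j$, then $\phi_i>\phi_j$.
Consequently, the two vectors proposed at the start of Sec.~\ref{sec:schemes} are scores.
\end{lemma}
\begin{proof}
Let $\bar C$ be the image of $C$ under the swap.
For $C\not\ni j$ and $D\triangleq C\setminus\{i\}$,
\[
\partial_i(\bar C)-\partial_j(C)=v_{D\cup\{i\}}-v_{D\cup\{j\}}\ge0,
\]
with strict inequality for some $C$ if $i\succ j$.
In a swap-invariant order, the predecessor set of $i$ is distributed as the image of that of $j$.
In the uniform order of $N$, every $C\not\ni j$ is the predecessor set of $j$ with positive probability.
This proves the inequalities.

For monotone $v$, $\phi_i$ is zero if $i$ is useless and positive otherwise, so $\phi$ is a score.
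For the second vector, it remains to consider $i\succeq j$ with $i$ useless.
By V1 the two parties are interchangeable.
Swapping them preserves $v$, so $j$ is useless too and $a_i=a_j=0$.
\end{proof}

\begin{lemma}[Necessity]\label{lem:K}
Let $K\ne\emptyset$.
Then $v_j=0$ for all $j$.
For $k\in K$ and $j\ne k$ we have $k\succeq j$, and $k\succ j$ if $j\notin K$.
If $v$ is not a unanimity function, some party outside $K$ is useful.
\end{lemma}
\begin{proof}
Since $|K|\ge2$, every singleton omits a necessary party.
For $C\subseteq N\setminus\{k,j\}$ we have $v_{C\cup\{j\}}=0\le v_{C\cup\{k\}}$.
If $j\notin K$, there is $D\not\ni j$ with $v_D>0$.
Then $k\in D$, and $C=D\setminus\{k\}$ gives strict inequality.
If all parties outside $K$ are useless, then $v_C=v_N$ for all $C\supseteq K$.
\end{proof}

\begin{lemma}[Synergy]\label{lem:syn}
If $i$ has synergy with $S$, then $v_i<M$, $K\subseteq S\cup\{i\}$, $i$ is not a dummy, and $S$ contains a non-dummy.
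In particular, $i$ and some member of $S$ are useful.
\end{lemma}
\begin{proof}
Take $C\subseteq S$ with $v_{C\cup\{i\}}>v_C+v_i$.
Then $i$ is not a dummy, and $v_{C\cup\{i\}}>v_i\ge0$ gives the first two claims.
If all members of $C$ were dummies, we would have $v_{C\cup\{i\}}=v_i+\sum_{j\in C}v_j=v_i+v_C$.
Finally, useless parties are dummies.
\end{proof}

\begin{lemma}[Cumulation]\label{lem:cum}
The scheme~\eqref{eq:cumulate} satisfies F1 to F9 and E3 if, for all $S\subseteq N$, the stage rule satisfies:
\begin{enumerate}[label=R\arabic*,itemsep=1pt]
\item $\sum_if_i(S)=B$, $f_i(S)\ge v_i$ for all $i$, $f_i(S)=0$ for useless $i$, and $f(S)$ is constant on $K$.
\item If $i\succeq j$, and $i\in S$ or $j\notin S$, then $f_i(S)\ge f_j(S)$. If $i\succ j$, then $f_i(N)>f_j(N)$.
\item For $i\notin S$, $f_i(S\cup\{i\})\ge f_i(S)$, strictly if $i$ has synergy with $S$.
\item For $i\notin S$, $f_i(S)\ge f_i(N\setminus\{i\})$.
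\end{enumerate}
\end{lemma}
\begin{proof}
The weights are positive and sum to one, so R1 gives F1, F2, F5, F6 and E3.
If $t_i\le t_j$, then $i\in N_\tau$ or $j\notin N_\tau$ for each $\tau$.
As $N_T=N$, R2 gives F9, and hence F3 and F4.

For F7 and F8 it suffices to treat $t_i'=t_i-1$, since a longer move consists of such steps and only the first needs to be strict.
Let $S\triangleq\{j:t_j<t_i\}$.
If $S\ne N\setminus\{i\}$, then $T$ is unchanged, and the only change is that $N_{t_i-1}=S$ becomes $S\cup\{i\}$.
So R3 applies.

If $S=N\setminus\{i\}$, then $T$ drops by one and the weights change.
Put $g_\tau\triangleq f_i(N_\tau)-f_i(S)$, with $N_\tau$ defined by $\vt$.
Since $g_{T-1}=0$,
\[
r_i(\vt')-r_i(\vt)=\sum_{\tau=0}^{T-2}\big(w_{T-1}(\tau)-w_T(\tau)\big)g_\tau+\big(w_{T-1}(T-1)-w_T(T)\big)g_T.
\]
For both families in~\eqref{eq:weights} the coefficients in the sum are non-negative, and the corresponding $g_\tau$ are non-negative by R4.
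The last coefficient is positive, as $w_T(T)$ equals $1/\sum_{l=0}^T\beta^{-l}$ or $e^{-\gamma T}$.
By R3, $g_T\ge0$, strictly if $i$ has synergy with $S$.
\end{proof}

\textbf{Derivation of~\eqref{eq:old}.}
For the first scheme of~\cite{chen2025}, \eqref{eq:old} is the definition.
For the second, write $v_C=\sum_{D\subseteq C}d_D$ in terms of Harsanyi dividends, so that $\phi_i(S)=\sum_{D:\,i\in D\subseteq S}d_D/|D|$.
That scheme is the Shapley value after each $d_D$ with $|D|\ge2$ is multiplied by $\min_{l\in D}e^{-\gamma t_l}$.
By telescoping, this factor equals $\sum_{\tau\le T:\,D\subseteq N_\tau}w_T(\tau)$.
Exchanging the sums over $D$ and $\tau$ gives~\eqref{eq:old}.

\subsection{Proof of Theorem~\ref{thm:model}}\label{app:model}
By~\eqref{eq:x}, $x_i\in[0,1]$, and $x_i>0$ exactly for useful $i$.
We first prove two claims.

\emph{Claim 1: if $t_i\le t_j$ and $i\succeq j$, then $x_i\ge x_j$, strictly if $i\succ j$.}
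If $j$ is useless, then $x_j=0$, and $i\succ j$ gives $a_i>0$ and so $x_i>0$.
Otherwise $a_i\ge a_j>0$.
In both lines of~\eqref{eq:x}, the argument of $h$ and the denominator are no larger for $i$ than for $j$.
Hence $x_i/x_j\ge a_i/a_j$.

\emph{Claim 2: lowering $t_i$ does not decrease $x_i$, and increases it if $i$ has synergy with $\{j:t_j<t_i\}$.}
By Lemma~\ref{lem:syn} we may assume that $i$ is useful.
The denominator does not increase when $t_i$ is lowered.
If $K=\emptyset$, the argument of $h$ is $\max\{0,t_i-m\}$, where $m$ is the earliest time of another useful party ($m=\infty$ if there is none).
Under synergy, $m<t_i$ by Lemma~\ref{lem:syn}.
If $K\ne\emptyset$, the argument is $\max\{t_i,m'\}$ with $m'\triangleq\max_{k\in K\setminus\{i\}}t_k$.
Under synergy, $m'<t_i$ by the same lemma.
In both cases the argument does not increase, and it decreases strictly under synergy.

To treat (a) and (b) together, let $\ell_i\triangleq v_i$ in (a).
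Then
\begin{equation}\label{eq:gap}
M-r_i=(M-\ell_i)(1-x_i),
\end{equation}
and both factors are non-negative.
Thus $r_i$ is non-decreasing in $\ell_i$ and in $x_i$, and strictly increasing in $x_i$ when $\ell_i<M$.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{F1, F2, E1.} We have $0\le v_i\le\ell_i\le r_i\le M$.
\item \textbf{F3, F6.} The two parties have equal $\ell$ and equal $x$. For F6, note that the members of $K$ are interchangeable (Lemma~\ref{lem:K}) and share the argument of $h$.
\item \textbf{F4, and F9 in (a).} We have $\ell_i\ge\ell_j$, and Claim~1 applies.
If $i\succ j$, then $\ell_j<M$, by V2 in (a) and because $\ell_j<\ell_i\le M$ in (b).
So the inequality is strict.
\item \textbf{F5.} A useless party has $\ell_i=x_i=0$.
\item \textbf{F7, F8.} We have $\ell_i(\vt')\ge\ell_i(\vt)$, and Claim~2 applies.
Under synergy $\ell_i(\vt)<M$, by Lemma~\ref{lem:syn} in (a) and because $\ell_i(\vt)<\ell_i(\vt')\le M$ in (b).
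So the inequality is strict.
\item \textbf{Largest Reward.} If $K=\emptyset$, a party of largest score among those joining at $t_*$ has $x_i=1$, since all earlier parties have score zero.
Its reward is $M$.
If $K\ne\emptyset$, each $k\in K$ has the largest score by Lemma~\ref{lem:K}, so $r_k\ge Mx_k=M\,h(\max_{l\in K}t_l)$.\hfill$\square$
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:money}}\label{app:money}
Both choices of floor and ceiling have the following properties.
\begin{enumerate}[label=P\arabic*,leftmargin=*,itemsep=1pt]
\item $v_i\le b_i(S)\le u_i$, with $b_i(S)=v_i$ for $i\notin S$, $b_i(S)<u_i$ for non-dummies, and $u_i=0$ for useless $i$.
\item $\sum_ib_i(S)\le B<\sum_iu_i$.
\item If $i\succeq j$, then $u_i\ge u_j$, and $b_i(S)\ge b_j(S)$ when both or neither of $i,j$ lie in $S$.
\end{enumerate}
Under (I) they follow from the definition of a score and from $\sum_iu_i=B+\Delta$.
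Under (II), superadditivity gives $\partial_i(C)\ge v_i$, so a non-dummy has $u_i>v_i$.
The average $\phi_i(S)$ puts positive weight on $\partial_i(\emptyset)=v_i$, which gives P1.
A non-additive $v$ has a non-dummy, so
$\sum_ib_i(S)=v_S+\sum_{i\notin S}v_i\le v_N=\sum_i\phi_i<\sum_iu_i$, which is P2.
Lemma~\ref{lem:swap} gives P3.

The total in~\eqref{eq:active} is continuous in $y$, and equals $\sum_ib_i(S)$ at $y=0$ and $\sum_iu_i$ at $y=2$.
By P2, $y(S)$ exists and $y(S)<2$.
Under (I) we also have $y(S)>0$.
Since $0<B<\sum_iu_i$, the level $c$ in~\eqref{eq:idle} exists, is unique, and satisfies $0<c<\max_iu_i$.
If $S$ is idle, $v$ vanishes on singletons and on subsets of $S$, so $b(S)=\vzero$.
Hence
\begin{equation}\label{eq:sandwich}
b(S)\le f(S)\le u\qquad\text{for all }S.
\end{equation}
Under (II), averaging~\eqref{eq:sandwich} gives $s(\vt)\le r(\vt)\le u$, and $y(N)=0$ gives $r(\vzero)=f(N)=\phi$.
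It remains to check the conditions of Lemma~\ref{lem:cum}.

\textbf{R2.}
Let $i\succeq j$.
For idle $S$, use $u_i\ge u_j$.
Let $S$ be active.
If both or neither of $i,j$ lie in $S$, their payments are the same convex combination of floor and ceiling, and P3 applies.
If $i\in S$ and $j\notin S$, then either $y\le1$ and $f_j(S)=v_j\le v_i\le f_i(S)$, or $y>1$ and $f_i(S)=u_i\ge u_j\ge f_j(S)$.
Finally, $f_i(N)$ equals $v_i+\Delta a_i/\sum_la_l$ under (I) and $\phi_i$ under (II), so $i\succ j$ gives $f_i(N)>f_j(N)$.

\textbf{R1.}
The first three requirements follow from the construction, P1 and~\eqref{eq:sandwich}.
Members of $K$ are interchangeable.
They are therefore paid equally, by R2 when $S$ is active and by P3 when it is idle.

\textbf{R4.}
If $N\setminus\{i\}$ is idle, so is $S$, and equality holds.
Otherwise, either $y(N\setminus\{i\})\le1$ and $f_i(N\setminus\{i\})=v_i$, or all other parties are at their ceilings and $f_i(N\setminus\{i\})=B-\sum_{j\ne i}u_j$.
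Both numbers are at most $f_i(S)$, by R1 and~\eqref{eq:sandwich}.

\textbf{R3.}
Let $S'\triangleq S\cup\{i\}$, and write $y\triangleq y(S)$ and $y'\triangleq y(S')$ when these are defined.

\emph{Case 1: $S'$ is idle.}
Then $f(S')=f(S)$, and $i$ has no synergy with $S$ by Lemma~\ref{lem:syn}.

\emph{Case 2: $S$ and $S'$ are active.}
There are three possibilities.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item If $y\le1$, then $f_i(S)=v_i\le f_i(S')$.
Synergy makes this strict: under (I) because $y'>0$ and $u_i>v_i$, and under (II) because $\phi_i(S')>v_i$.
\item If $y>1$ and $y'\ge1$, then $f_i(S')=u_i\ge f_i(S)$.
Under synergy $i$ is not a dummy, so $y<2$ makes this strict.
\item If $y>1$ and $y'<1$, then $f_j(S')\le u_j=f_j(S)$ for $j\in S$, and $f_j(S')=v_j\le f_j(S)$ for $j\notin S'$.
Both vectors sum to $B$, so $f_i(S')\ge f_i(S)$.
Under synergy, $S$ contains a non-dummy $j$.
For it $f_j(S')<u_j$ by P1, so the inequality for $i$ is strict.
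\end{itemize}

\emph{Case 3: $S$ is idle and $S'$ is active.}
Then $i\in K$.
By Lemma~\ref{lem:K} and P3, $u_i=\max_lu_l>c$, so $f_i(S)=c$.
Suppose for contradiction that $f_i(S')\le c$.
By Lemma~\ref{lem:K}, R2 and~\eqref{eq:sandwich}, $f_j(S')\le\min\{u_j,c\}$ for all $j$.
Both sides sum to $B$, so
\begin{equation}\label{eq:equal}
f_j(S')=\min\{u_j,c\}\qquad\text{for all }j.
\end{equation}
In particular $f_i(S')<u_i$, so $y'<1$ and each $j\notin S'$ receives $v_j=0$.
As all $v_j=0$, every useful party is a non-dummy and has $u_j>0$.
By~\eqref{eq:equal} its payment is positive, so \emph{$S'$ contains every useful party}.

By Lemma~\ref{lem:K} there is a useful $j\notin K$, and $i\succ j$.
Since $y'<1$, P1 gives $f_j(S')<u_j$, and~\eqref{eq:equal} forces $f_j(S')=c=f_i(S')$.
However,
\[
f_i(S')-f_j(S')=(1-y')\big(b_i(S')-b_j(S')\big)+y'(u_i-u_j),
\]
and both terms are non-negative by P3.
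Under (I), the second is positive because $y'>0$ and $a_i>a_j$.
Under (II), the first is positive: deleting useless parties changes no marginal contribution, so $b_i(S')-b_j(S')=\phi_i-\phi_j>0$.
This contradiction shows that $f_i(S')>c=f_i(S)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:core}}\label{app:core}
For supermodular $v$, the vector of marginal contributions along any order of $N$ lies in the core~\cite{shapley1971}.
If $K\ne\emptyset$, then $K\ne N$ and $\delta>0$ by Lemmas~\ref{lem:swap} and~\ref{lem:K}, so $\eta\in(0,1)$.
Thus each $f(S)$, and hence $r(\vt)$, is an average of marginal vectors and lies in the core.
Also $r(\vzero)=\psi(N)=\phi$.
By~\eqref{eq:psi} and supermodularity,
\begin{equation}\label{eq:psi-order}
\psi_i(S)\ge\phi_i\ge\phi_i(S)\quad(i\in S),\qquad v_i\le\psi_i(S)\le\phi_i\quad(i\notin S).
\end{equation}
Since $\sigma(S)=\vzero$ for idle $S$, we get $f(S)\ge\sigma(S)$ for all $S$, and so $r\ge s$.
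We now check Lemma~\ref{lem:cum} with $B=v_N$.

\textbf{R2.}
Let $i\succeq j$.
If both or neither lie in a set $S$, then $\psi_i(S)\ge\psi_j(S)$ by Lemma~\ref{lem:swap}.
If $i\in S$ and $j\notin S$, then $\psi_i(S)\ge\phi_i\ge\phi_j\ge\psi_j(S)$.
This settles active $S$, and $f(N)=\phi$ gives the strict part.
For idle $S$, we show $f_i(S)\ge f_j(S)$ regardless of who is present.
If both or neither of $i,j$ lie in $K$, apply Lemma~\ref{lem:swap} to $\phi$ and $\psi(N\setminus K)$.
Otherwise $i\in K$ and $j\notin K$ by Lemma~\ref{lem:K}.
Core vectors have coordinates in $[0,v_N]$, so $f_i(S)-f_j(S)\ge(1-\eta)\delta-\eta v_N=0$.

\textbf{R1.}
Core membership gives the first two requirements, and every marginal vector pays useless parties zero.
Equality on $K$ follows from the inequalities just proved.

\textbf{R3.}
Let $S'\triangleq S\cup\{i\}$.
If $S'$ is idle, then $f(S')=f(S)$ and there is no synergy.
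If $S$ is active, then $\psi_i(S')\ge\phi_i\ge\psi_i(S)$ by~\eqref{eq:psi-order}.
Under synergy the last inequality is strict, because on the event $Q_i=S$ it compares $\partial_i(S)>v_i$ with $\partial_i(\emptyset)=v_i$.
If $S$ is idle and $S'$ is active, then $i\in K$.
As $v$ is monotone and not a unanimity function, $v_K<v_N$.
On the event $Q_i=N\setminus\{i\}$ we have $\partial_i(Q_i\cap K)=v_K<v_N=\partial_i(Q_i)$.
Hence $\psi_i(N\setminus K)<\phi_i$, and $f_i(S)<\phi_i\le f_i(S')$.

\textbf{R4.}
If $N\setminus\{i\}$ is idle, equality holds.
Otherwise $f_i(N\setminus\{i\})=v_i\le f_i(S)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Sufficiency, including F9, follows from Theorem~\ref{thm:model}(a) for parts (a) and (b), and from Theorem~\ref{thm:money} under (I) for part (c).
For necessity, let $r$ satisfy F1 to F8.
\begin{itemize}[leftmargin=*,itemsep=2pt]
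\item \textbf{V1.} If a useless $i$ dominates $j$, then $r_j(\vzero)<r_i(\vzero)=0$ by F4 and F5, contrary to F1.
\item \textbf{V2 under E1 or E2.} If $i\succ j$ and $v_j=M$, then $r_i(\vzero)>r_j(\vzero)\ge M$ by F4 and F2, which is infeasible.
\end{itemize}
Now let $K\ne\emptyset$, fix distinct $k,k'\in K$, and let $\ve_k$ be the $k$-th unit vector.
Any $D$ with $v_D>0$ contains $k$ and has $\partial_k(D\setminus\{k\})=v_D>0=v_k$.
So F8 gives $r_k(\ve_k)<r_k(\vzero)$.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{E2 Fails.} Under E2 we have $r_k(\vzero)\le M$, so by F6 all members of $K$ receive less than $M$ at $\ve_k$.
Each $j\notin K$ joins together with $k'$ and is dominated by it, so it receives still less by F4.
Nobody receives $M$ at $\ve_k$, a contradiction.
\item \textbf{E3 Fails for Unanimity Functions.} All parties outside $K$ are useless, so F5, F6 and E3 force $r_k\equiv B/|K|$.
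This contradicts $r_k(\ve_k)<r_k(\vzero)$.\hfill$\square$
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}
If a scheme exists, it takes values in $\cY$.
Then $r(\vzero)$ gives (i), and F8 applied to $\ve_i$ and $\vzero$ gives (ii).

Conversely, let $p$ be as in (i), and let $G$ be the group generated by swaps of interchangeable parties.
The group $G$ fixes $p$ and preserves $v$, so it preserves the convex set $\cY$.
A non-empty convex set in $\bR^n$ has a non-empty convex relative interior, which contains the open segment between any of its points and any point of the set~\cite[Thms.~6.1, 6.2]{rockafellar1970}.
Averaging a relative interior point of $\cY$ over $G$ gives a relative interior point $q$ fixed by $G$.
For small $\alpha>0$, the point $p^\circ\triangleq(1-\alpha)p+\alpha q$ lies in the relative interior, is fixed by $G$, and has $p^\circ_i>p^\circ_j$ whenever $i\succ j$.

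Let $\Pi$ be the orthogonal projection onto the linear span of $\cY-\cY$.
This space is $G$-invariant and $G$ acts orthogonally, so $\Pi$ commutes with $G$.
Define
\[
r(\vt)\triangleq p^\circ+\varepsilon\,\Pi\lambda(\vt),\qquad\lambda(\vt)\triangleq(e^{-t_1},\dots,e^{-t_n}).
\]
Since $\|\Pi\lambda(\vt)\|\le\sqrt n$, a single small $\varepsilon>0$ ensures, for all $\vt$, that $r(\vt)\in\cY$ and that the strict inequalities of $p^\circ$ persist.
This gives F1, F2, F4, F5 and F6.
If $i,j$ are interchangeable and $t_i=t_j$, their swap fixes $p^\circ$ and $\lambda(\vt)$, and hence $r(\vt)$.
This gives F3.
Lowering $t_i$ to $t_i'$ changes $r_i$ by
\[
\varepsilon\,(e^{-t_i'}-e^{-t_i})\,\Pi_{ii},\qquad\text{where }\Pi_{ii}=\|\Pi\ve_i\|^2\ge0.
\]
This gives F7.
Finally, $\Pi\ve_i\ne\vzero$ exactly when the $i$-th coordinate is not constant on $\cY$, so (ii) gives F8.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:queries}}\label{app:queries}
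(a) Take $\vt=\vzero$.
Let $v_C=|C|^2$ in the supermodular case and $v_C=n^2-(n-|C|)^2$ in the submodular case.
By F3, all rewards must be equal.
For $\emptyset\ne D\subsetneq N$, let $v^D$ be $v$ with the single value $v_D$ raised by $\frac12$.
The first differences of $v$ are at least $1$ and its second differences are all $2$ or all $-2$, so $v^D$ remains in the class.
In $v^D$, every $i\in D$ dominates every $j\notin D$, so F4 forbids equal rewards.

With the same random bits, an algorithm behaves identically on $v$ and $v^D$ unless it evaluates $D$.
On input $v$, a deterministic algorithm must therefore evaluate all $2^n-2$ such sets.
A randomized one outputs equal rewards with probability at least $\frac23$ on $v$ and at most $\frac13$ on $v^D$, so it evaluates each $D$ with probability at least $\frac13$.

(b) The values $v_i$, $v_{N\setminus\{i\}}$ and $v_N$ determine $a$, $M$ and $K$, since by monotonicity $k$ is necessary exactly when $v_{N\setminus\{k\}}=0$.
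The two schemes use no other information about $v$.
We have $a_i=\partial_i(\emptyset)+\partial_i(N\setminus\{i\})$.
All marginal contributions are non-negative, and the largest one of $i$ is one of these two terms.
So $a_i\ge0$, with equality exactly for useless $i$.
If $i\succeq j$, then $v_i\ge v_j$ and $v_{N\setminus\{j\}}\ge v_{N\setminus\{i\}}$, so $a_i\ge a_j$.
For $k\in K$ and $j\notin K$, we have $a_k=v_N>v_N-v_{N\setminus\{j\}}=a_j$.

Apps.~\ref{app:model} and~\ref{app:money} use the strict inequality in the definition of a score for two purposes only.
One is the strict part of F4 and F9, which is not claimed here.
The other is Case~3 of R3, which needs only the inequality $a_k>a_j$ just shown.\hfill$\square$

\end{document}
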